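# Fastest Distributed Consensus on a Branch with $k$ Links Can Require Almost $k^2$ Bits About the Rest of the Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jafarizadeh and Jamalipour gave fastest consensus weights for five types of singly attached branches without using any information about the rest of the network. This paper bounds the information that is needed when a branch is attached at $k$ nodes. Weights are symmetric and may have either sign. For every $\delta>0$ there is an $\varepsilon>0$ such that, for all large $k$, a complete branch on $k$ nodes attached by $k$ links needs $k^{2-\delta}$ bits about the rest of the network, in the worst case, to come within a factor $1-\varepsilon$ of the optimal spectral gap. This holds even though all other weights are chosen with full knowledge. Conversely, $O(k^2\log(n/\varepsilon))$ bits suffice for every $n$-node branch attached at $k$ nodes, whatever the size of the network. If the problem is restricted to nonnegative weights, the complete branch needs only $O(k\varepsilon^{-2}\log(k/\varepsilon))$ bits. The lower bound uses graphs whose edges lie in thin shells on a sphere. In the resulting networks every near-optimal solution has $k^{2-\delta}$ negative weights, so the problem also cannot be sparsified.**

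## I. INTRODUCTION

In distributed averaging, each node repeatedly replaces its value by a weighted sum of its own value and those of its neighbors. The Fastest Distributed Consensus (FDC) problem asks for the symmetric weights with the largest spectral gap. It is a semidefinite program whose input is the entire topology [2].

Jafarizadeh and Jamalipour [1] asked whether a part of the network can be weighted without that input. For path, lollipop, semi-complete, ladder and palm branches they gave formulas that do not involve the rest of the network, and they proposed extending the approach to more general branches. Each of their branches meets the rest of the network at one place.

Here we determine how far such an extension can go. We relax the goal in two ways: the weights need only be nearly optimal, and the branch may receive a message about the rest of the network. The question is how long the message must be.

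Our hard case is the complete graph at the head of the lollipop, with one outside link at each of its $k$ nodes. The rest of the network is an unweighted graph on $k$ further nodes, so $\binom k2$ bits describe it completely. We prove that $k^{2-\delta}$ bits are necessary at a small accuracy $\varepsilon$ that depends on $\delta$ but not on $k$. No branch with $k$ attachment nodes and polynomially many nodes needs more than $O(k^2\log k)$ bits at fixed accuracy, so the exponent 2 is sharp. The lower bound is caused by negative weights: without them, a nearly linear number of bits suffices for the same branch.

Section II discusses earlier work and Section III gives definitions and tools. Section IV states the results. Section V describes the two examples on which the lower bound rests, Section VI contains the proofs, and Section VII concludes.

## II. RELATED WORKS

Xiao and Boyd [2] formulated the FDC problem. They observed that optimal weights can be negative, and proposed a heuristic for finding sparse subgraphs with a good rate. The Markov chain version is studied in [3]. After [1], formulas were also given for $n$-ary tree branches [4] and chains of rhombuses [5], again with a single attachment. We know of no earlier lower bound on the information that a branch needs. Measuring knowledge of a network by the length of a message follows Fraigniaud, Ilcinkas and Pelc [6].

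The closest quantitative results concern sketches of quadratic forms. A Laplacian with nonnegative weights on $k$ nodes has a spectral approximation with $O(k/\varepsilon^2)$ edges [7], and nearly linear sketch size is necessary [8, 9]. A general positive semidefinite matrix needs $\Omega(k^2)$ bits [8]. That bound does not apply to our problem. Our input is an unweighted graph, and the designer may choose the simplest of all its near-optimal matrices. The main task is to find a topology on which all of them are complicated.

The construction borrows two ideas. The first is Schwartz's observation [10] that, in dimension at least three, a normal derivative of the surface measure of a sphere has a bounded Fourier transform. The second is the block matrix $\left[\begin{smallmatrix}R&I\\I&-R\end{smallmatrix}\right]$, whose square is block diagonal, as used by Huang [11]. Our sampling lemma is a standard argument in the style of Rudelson [12] and Tropp [13].

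## III. PRELIMINARIES

### A. Distributed Consensus Averaging

Let $G$ be a connected graph on $N$ nodes. Real edge weights $w$ define the Laplacian and the weight matrix
$$L(w)=\sum_{\{u,v\}}w_{uv}(e_u-e_v)(e_u-e_v)^T,\qquad W=I-L(w).$$
Put $J_N=\mathbf 1\mathbf 1^T/N$. The second largest eigenvalue modulus (SLEM) is $s(W)=\|W-J_N\|$, and the *gap* is $1-s(W)$. Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ will denote the Frobenius norm. The largest gap over all weights is $\gamma^*(G)\in(0,1]$.

Let $V(f)=\sum_u(f_u-\bar f)^2$, where $\bar f$ is the mean of $f$. For $\gamma\in[0,1]$, the gap is at least $\gamma$ exactly when
$$\gamma V(f)\le f^TLf\le(2-\gamma)\|f\|^2\quad\text{for all }f\in\mathbb R^N.\tag{1}$$

### B. Branches and Codebooks

A *branch* $\mathcal B$ is a connected graph on $n\ge2$ nodes, $k\ge1$ of which are called *ports*. A *network containing $\mathcal B$* is a connected graph $G$ in which $\mathcal B$ is an induced subgraph and only the ports have neighbors outside $\mathcal B$.

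For weights $w$ on $\mathcal B$, let $\gamma(G\mid w)$ be the largest gap among all weightings of $G$ that extend $w$. Thus the connecting links and all outside edges are optimized freely, as in [1]. We call $w$ *$\varepsilon$-optimal for $G$* if
$$\gamma(G\mid w)\ge(1-\varepsilon)\gamma^*(G).$$

An *$\varepsilon$-codebook* is a set of weightings of $\mathcal B$ that contains an $\varepsilon$-optimal one for every network containing $\mathcal B$. Let $\operatorname{bits}(\mathcal B,\varepsilon)$ be the base-2 logarithm of the smallest size of such a set. Up to rounding, this is the length of the message that the branch must receive from a designer who knows $G$. Network-independent optimal weights correspond to $\operatorname{bits}(\mathcal B,0)=0$.

We write $\operatorname{bits}^+(\mathcal B,\varepsilon)$ for the same quantity when all edge weights, including those defining $\gamma^*$, must be nonnegative.

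### C. Spherical Harmonics and Random Matrices

Give $S^{d-1}$ the uniform probability measure. The inner product of two independent uniform points has density $f_d(t)\propto(1-t^2)^{(d-3)/2}$, mean $0$ and variance $1/d$. Let $P^d_\ell$ be the Gegenbauer polynomial of degree $\ell$ for this sphere, normalized by $P^d_\ell(1)=1$. By the Funk–Hecke formula [15, Ch. 2], a bounded kernel $\varphi(x\cdot y)$ acts on the spherical harmonics of degree $\ell$ as multiplication by $\int\varphi P_\ell^df_d\,dt$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *For each $r\ge1$ there is a constant $C_r$ such that, for all $d\ge2r+4$, $\ell\ge1$ and $|t|\le1/2$,*
$$|P^d_\ell(t)|\le|t|+(d-1)^{-1/2},\qquad \Big|\frac{\mathrm d^r}{\mathrm dt^r}P^d_\ell(t)\Big|\le C_r .$$

For a kernel $h$ on a probability space $\Omega$, let $\|h\|_{\rm op}$ be the norm of its integral operator on $L^2(\Omega)$.

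**Lemma 2.** *Let $h$ be symmetric with $|h|\le M$, and let $z_1,\dots,z_k$, $k\ge2$, be independent samples from $\Omega$. Put $X_{uv}=h(z_u,z_v)/k$ for $u\ne v$, and $X_{uu}=0$. Then, with an absolute constant $C$,*
$$\mathbb E\|X\|\le8\|h\|_{\rm op}+CM\sqrt{(\log k)/k}.$$

We also use three published results.

- *Hoeffding's inequality.* A sum of independent centered variables, lying in intervals of lengths $l_i$, is at least $x>0$ with probability at most $\exp(-2x^2/\sum l_i^2)$.
- *Füredi–Komlós* [16]. Let the entries on and above the diagonal of a symmetric $m\times m$ matrix be independent copies of a bounded centered variable of variance $v$. Then its norm is $(2\sqrt v+o(1))\sqrt m$ with probability $1-o(1)$.
- *Batson–Spielman–Srivastava* [7]. For nonnegative weights $w$ on an $n$-node graph and $0<\theta<1$, there are nonnegative weights $w'$ on the same graph, $O(n/\theta^2)$ of them nonzero, with $(1-\theta)L(w)\preceq L(w')\preceq L(w)$.

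## IV. KNOWLEDGE REQUIRED FOR NEAR-OPTIMAL WEIGHTS

This section states the results. Their proofs are in Section VI.

### A. Complete Branch

The *complete branch* is $K_k$ with every node a port. For a graph $H$ on $\{1,\dots,k\}$, let $G_H$ be the disjoint union of $H$ and $K_k$, together with $k$ links joining node $u$ of $H$ to node $u$ of $K_k$. This network has $2k$ nodes and diameter at most 3.

**Theorem 1.** *For every $\delta>0$ there are $\varepsilon>0$ and $k_0$ with the following property. For each $k\ge k_0$ there is a random graph $H$ on $k$ nodes such that any fixed set of at most $2^{k^{2-\delta}}$ weightings of $K_k$ contains an $\varepsilon$-optimal one for $G_H$ with probability at most $1/10$. In particular,*
$$\operatorname{bits}(K_k,\varepsilon)>k^{2-\delta}.$$

The bound extends to randomized and interactive protocols. Once the random choices are fixed, the weights selected in the branch are a function of the bits received over the $k$ links. Suppose that the branch starts with no information about $H$ and each link carries $O(\log k)$ bits per round. Then $\Omega(k^{1-\delta}/\log k)$ rounds are needed to select $\varepsilon$-optimal weights with probability above $1/10$ for every $H$.

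The same networks have no sparse near-optimal solution.

**Theorem 2.** *For every $\delta>0$ there is an $\varepsilon>0$ such that, for all large $k$, some network $G_H$ has the following property. Every weighting with gap at least $(1-\varepsilon)\gamma^*(G_H)$ is negative on at least $k^{2-\delta}$ edges of the branch.*

### B. Arbitrary Branch

**Theorem 3.** *For every branch $\mathcal B$ with $n$ nodes and $k$ ports, and $0<\varepsilon<1$,*
$$\operatorname{bits}(\mathcal B,\varepsilon)=O\big(k^2\log(n/\varepsilon)\big).$$

The size of the surrounding network does not appear. In particular, every singly attached branch needs only $O(\log(n/\varepsilon))$ bits. Theorems 1 and 3 together give
$$\lim_{\varepsilon\to0}\ \liminf_{k\to\infty}\frac{\log\operatorname{bits}(K_k,\varepsilon)}{\log k}=2 .$$

### C. Nonnegative Weights

For comparison we record a consequence of [7].

**Proposition 4.** *For every branch $\mathcal B$ with $n$ nodes and $0<\varepsilon<1$,*
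$$\operatorname{bits}^+(\mathcal B,\varepsilon)=O\big(n\varepsilon^{-2}\log(n/\varepsilon)\big).$$

With nonnegative weights, the corresponding exponent for $K_k$ is therefore at most 1.

## V. EXAMPLES

### A. Mirror Weights

Every weight matrix of $G_H$ has the form
$$W=\begin{bmatrix}A&D\\D&Z\end{bmatrix}.\tag{2}$$
Here $A$ is supported on the edges of $H$ and the diagonal, $D$ is the diagonal matrix of link weights, and $Z$ belongs to the branch.

Suppose that $H$ alone has a weight matrix $J_k+R$ with SLEM $\|R\|=\sigma$. Take
$$A=\tfrac23(J_k+R),\qquad D=\tfrac13I,\qquad Z=\tfrac23(J_k-R).$$
The rows of $W$ sum to one. On vectors that are constant on each half, $W$ has eigenvalues $1$ and $1/3$. Each eigenvalue $\lambda$ of $R$ on $\mathbf 1^\perp$ contributes the pair $\pm\frac13\sqrt{1+4\lambda^2}$. Hence
$$1-\gamma^*(G_H)\le\tfrac13+\tfrac23\sigma^2.\tag{3}$$
By copying $R$ with the opposite sign, the branch reduces its effect to second order. Lemma 4 below shows that an uncancelled part of $R$ has a first-order cost.

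### B. Shell Network

Fix an integer $j\ge1$, and then a number $\tau\in(0,1/8]$ that is sufficiently small in terms of $j$. Set
$$\beta=\tau^{2j+1},\qquad d=\lceil\tau^{-2j-2}\rceil+1 .$$
These do not depend on $k$, and $d\ge2j+6$. For large $k$, set
$$\eta=k^{-1/(2j+9)},\qquad K=(\tau/\eta)^j,\qquad m=\lceil K^2\tau^{-2j-2}\rceil .$$
Then
$$\tfrac12\tau^{j+1}\sqrt m\le K\le\tau^{j+1}\sqrt m,\qquad m\ge k^{2j/(2j+9)}.\tag{4}$$
Define $j+1$ thin *shells*
$$I_i=[t_i,\,t_i+\eta^4],\qquad t_i=\tau+i\eta,\qquad i=0,\dots,j.$$
For large $k$ they lie in $[\tau,2\tau]$. The random graph $H$ is built as follows, with all choices independent.

1. Each unordered pair $a,b\in[m]=\{1,\dots,m\}$, including $a=b$, receives a uniform *color* $\chi(a,b)\in\{0,\dots,j\}$.
2. Each node $u$ receives a uniform *group* $a_u\in[m]$ and a uniform point $x_u\in S^{d-1}$.
3. Distinct nodes $u,v$ are adjacent exactly when $x_u\cdot x_v\in I_{\chi(a_u,a_v)}$.

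Averaging over one shell has an eigenvalue near $\tau$. Combining all shells with coefficients of order $K$ extrapolates to inner product zero and gives SLEM of order at most $\tau^{j+1}$. We will show that such large coefficients cannot be avoided. They leave the pattern $\chi$ visible in the weights of $H$, and the branch has to mirror that pattern.

## VI. PROOF OF THE RESULTS

In Subsections A–D, the letters $c,C$ denote positive constants that depend only on $j$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ with $j$ and $\tau$ fixed. For symmetric $k\times k$ matrices put
$$\langle A,\Gamma\rangle=\frac1k\sum_{u,v}A_{uv}\Gamma_{uv},\qquad\mu(\Gamma)=\frac1{k^2}\sum_{u,v}\Gamma_{uv}.$$
A *correlation matrix* is a positive semidefinite matrix with unit diagonal. By the Schur product theorem, $\Gamma_i=\big((x_u\cdot x_v)^i\big)_{u,v}$ is a correlation matrix for each $i\ge1$. Define the $m\times m$ matrices
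$$\Xi_i(a,b)=\mathbb 1[\chi(a,b)=i]-\frac1{j+1}.$$

### A. Fast Weights on the Shell Network

**Lemma 3.** *With probability at least $19/20-o(1)$, all of the following hold.*

- **(E1)** $\|\Xi_i\|\le3\sqrt m$ *for* $i=0,\dots,j$.
- **(E2)** *Every group has at most $2k/m$ nodes.*
- **(E3)** *$H$ has at most $k^2\eta^{7/2}$ ordered pairs of adjacent nodes.*
- **(E4)** $\mu(\Gamma_i)\le\beta$ *for* $i=1,\dots,j$.
- **(E5)** *$H$ has a weight matrix with SLEM at most $C\tau^{j+1}$.*

*Proof.* Each of the first four properties has probability $1-o(1)$. For (E1), use Füredi–Komlós. For (E2), use the Chernoff bound, since $k/m$ grows as a power of $k$. For (E3), use Markov's inequality, since the expected count is $O(k^2\eta^4)$. For (E4), note that $\mu(\Gamma_i)$ has mean at most $1/k+1/d$ and variance $O(1/k)$, and that $1/d<\beta$.

For (E5), fix a coloring satisfying (E1). We construct a kernel on $\Omega=[m]\times S^{d-1}$, with the uniform probability measure, and then sample it.

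*Extrapolation.* Let
$$c_i=\prod_{l\ne i}\frac{t_l}{t_l-t_i},\qquad\varphi_i(t)=\frac{\mathbb 1[t\in I_i]}{\eta^4f_d(t)} .$$
The $c_i$ are the Lagrange coefficients for evaluating at $0$ from $t_0,\dots,t_j$. Thus $\sum c_i=1$ and $|c_i|\le2^jK$. By translation, they also evaluate at $y$ from $t_0+y,\dots,t_j+y$. For $0\le y\le\eta^4$ and $\ell\ge1$, the interpolation remainder and Lemma 1 give
$$\Big|\sum_ic_iP_\ell^d(t_i+y)\Big|\le|P_\ell^d(y)|+\frac{C_{j+1}}{(j+1)!}\prod_it_i\le C\tau^{j+1}.$$

Let $T_i$ be the operator with kernel $\varphi_i(x\cdot x')$. It fixes constants and has norm one. Its eigenvalue in degree $\ell$ is the average of $P_\ell^d$ over $I_i$. If $\Pi$ is the projection onto constants, averaging the last display over $y$ gives
$$\Big\|\sum_ic_iT_i-\Pi\Big\|\le C\tau^{j+1}.\tag{5}$$

*Colors.* Consider the kernel
$$\psi_0(a,x;b,x')=(j+1)\,c_{\chi(a,b)}\,\varphi_{\chi(a,b)}(x\cdot x').$$
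Its operator is
$$J_m\otimes\sum_ic_iT_i+(j+1)\sum_ic_i\,\frac{\Xi_i}{m}\otimes T_i .$$
By (5), (E1) and (4),
$$\sigma_0:=\|\psi_0-1\|_{\rm op}\le C\big(\tau^{j+1}+K/\sqrt m\big)\le C\tau^{j+1}.$$

*Row integrals.* The integral of $\psi_0(a,x;\cdot)$ depends only on $a$. Write it as $1+g_a$, and let $\bar g$ be the mean of the $g_a$. Applying the operator of $\psi_0-1$ to the constant function gives $m^{-1}\sum g_a^2\le\sigma_0^2$. Put
$$\psi=\psi_0-(g_a+g_b-\bar g)\,\varphi_{\chi(a,b)}(x\cdot x').$$
This kernel is symmetric, and all its row integrals equal one.

The subtracted operator has $(a,b)$ block of norm $|g_a+g_b-\bar g|/m$. Its norm is at most the square root of the sum of the squares of these numbers, which is at most $3\sigma_0$. Thus $\|\psi-1\|_{\rm op}\le4\sigma_0$. Also $|\psi-1|\le M$ with $M=O(\eta^{-j-4})$, so
$$M\sqrt{(\log k)/k}=O\big(\sqrt{\eta\log k}\big)=o(1).$$

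*Sampling.* Let $z_u=(a_u,x_u)$, and give the pair $u\ne v$ the weight $\psi(z_u,z_v)/k$. This weight is zero unless $u$ and $v$ are adjacent in $H$. The resulting weight matrix equals $J_k+X+\Delta$, where $X$ is the matrix of Lemma 2 for $h=\psi-1$, and $\Delta$ is diagonal with $\Delta_{uu}=-\sum_vX_{uv}$.

By Lemma 2 and Markov's inequality, $\|X\|\le20\,(32\sigma_0+o(1))$ with probability at least $19/20$. Given $z_u$, the terms $X_{uv}$ are independent, centered and bounded by $M/k$. Hoeffding's inequality and a union bound give $\|\Delta\|\le3M\sqrt{(\log k)/k}=o(1)$ with probability $1-o(1)$. This proves (E5). ∎

### B. Rigidity of the Mirror Weights

**Lemma 4.** *Let $H$ be any graph and $0<\beta\le1/6$. Let $W$ as in (2) satisfy $s(W)\le\frac13+\beta$. Then $\mathbf 1^TA\mathbf 1/k\ge1/4$. Moreover, every correlation matrix $\Gamma$ with $\mu(\Gamma)\le\beta$ satisfies*
$$|\langle A,\Gamma\rangle|\le2\sqrt\beta,\qquad|\langle A+Z,\Gamma\rangle|\le5\beta .$$

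*Proof.* Let $b=\operatorname{tr}D/k$. The row sums give $\mathbf 1^TA\mathbf 1=\mathbf 1^TZ\mathbf 1=k(1-b)$. The Rayleigh quotient of $(\mathbf 1,-\mathbf 1)$ is therefore $1-2b$. Since $|1-2b|\le s(W)$, both $b$ and $1-b$ are at least $\frac13-\frac\beta2\ge\frac14$.

Consider the $2\times2$ matrix
$$F=\begin{bmatrix}\langle A,\Gamma\rangle&b\\b&\langle Z,\Gamma\rangle\end{bmatrix}.$$
For a unit vector $y\in\mathbb R^2$, the matrix $\rho=yy^T\otimes\Gamma/k$ is positive semidefinite with trace one. Since $\Gamma$ has unit diagonal, $\operatorname{tr}(W\rho)=y^TFy$. Also
$$0\le\operatorname{tr}(J_{2k}\rho)=\tfrac12(y_1+y_2)^2\mu(\Gamma)\le\beta .$$
Hence $\|F\|\le s(W)+\beta\le\frac13+2\beta$. The first column of $F$ gives
$$\langle A,\Gamma\rangle^2\le\big(\tfrac13+2\beta\big)^2-\big(\tfrac13-\tfrac\beta2\big)^2\le4\beta .$$
The vectors $y=(1,\pm1)/\sqrt2$ give $\frac12|\langle A+Z,\Gamma\rangle|+b\le\frac13+2\beta$, which implies the last bound. ∎

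### C. Large Weights Are Forced

Let $U$ be the $k\times m$ matrix with $U_{ua}=\mathbb 1[a_u=a]$. Let $\Xi$ be $\Xi_0$ with its diagonal replaced by zeros, and put $Q=U\Xi U^T$. Then $Q$ has zero diagonal and entries in $[-1,1]$.

**Lemma 5.** *There is a constant $c_*>0$, depending only on $j$, such that the following holds for small $\tau$ and large $k$. If the shell network satisfies* (E1)–(E4) *and $W$ as in (2) has $s(W)\le\frac13+\beta$, then*
$$\langle Z,Q\rangle\le-c_*\tau^{j+1}\sqrt m .$$

*Proof.* Since $\|W\|=1$, we have $\|A\|\le1$ and $\|A\|_F\le\sqrt k$.

*The total weight of color 0.* Put
$$S=\frac1k\sum_{u\ne v}A_{uv}\,\mathbb 1[\chi(a_u,a_v)=0],\qquad p(t)=\prod_{i=1}^j(t_i-t)=\sum_{i=0}^jp_it^i .$$
Then $p_0\ge\tau^j$, $\sum|p_i|\le2^j$ and $|p(1)|\le1$. Lemma 4 applies to $\Gamma_1,\dots,\Gamma_j$ by (E4), and to $I$ because $\mu(I)=1/k$. For small $\tau$ it gives
$$\begin{aligned}\frac1k\sum_{u\ne v}A_{uv}\,p(x_u\cdot x_v)&=p_0\frac{\mathbf 1^TA\mathbf 1}k+\sum_{i=1}^jp_i\langle A,\Gamma_i\rangle-p(1)\langle A,I\rangle\\&\ge\frac{\tau^j}4-2(2^j+1)\tau^{j+1/2}\ \ge\ \frac{\tau^j}8 .\end{aligned}\tag{6}$$

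Only edges of $H$ contribute to the left side. On $[t_0,t_j+\eta^4]$ we have $|p'|\le C\eta^{j-1}$. So on an edge of color $i$, the value $p(x_u\cdot x_v)$ differs from $p(t_i)$ by at most $C\eta^{j+3}$. By Cauchy–Schwarz and (E3), replacing all these values by $p(t_i)$ changes the left side of (6) by at most
$$C\eta^{j+3}\cdot\frac1k\cdot\sqrt k\cdot\sqrt{k^2\eta^{7/2}}=C\eta^{1/4}=o(1).$$
Now $p(t_0)=j!\,\eta^j$, and $p(t_i)=0$ for $i\ge1$. For large $k$ it follows that
$$S\ge\frac{K}{9\,j!}.\tag{7}$$

*Correlation of $A$ with the colors.* We have
$$\langle A,U\Xi_0U^T\rangle=S+\frac1k\sum_uA_{uu}\mathbb 1[\chi(a_u,a_u)=0]-\frac{\mathbf 1^TA\mathbf 1}{(j+1)k}\ge S-2 .$$
Let $\mathbf 1_a$ be the indicator vector of group $a$. Deleting the diagonal of $\Xi_0$ changes the left side by at most $k^{-1}\sum_a|\mathbf 1_a^TA\mathbf 1_a|\le1$. By (4) and (7), for large $k$,
$$\langle A,Q\rangle\ge S-3\ge2c_*\tau^{j+1}\sqrt m,\qquad c_*=\frac1{40\,j!}.\tag{8}$$

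*Transfer to the branch.* By (E1), $\|\Xi\|\le4\sqrt m$. Hence
$$\Gamma_\pm=U\Big(I\pm\frac{\Xi}{4\sqrt m}\Big)U^T$$
are correlation matrices. By (E2), $\mu(\Gamma_\pm)\le2\|U^T\mathbf 1\|^2/k^2\le4/m\le\beta$. Since $Q=2\sqrt m\,(\Gamma_+-\Gamma_-)$, Lemma 4 gives
$$|\langle A+Z,Q\rangle|\le20\,\tau^{2j+1}\sqrt m .$$
If $20\tau^j\le c_*$, this and (8) prove the lemma. ∎

### D. Complete Branch

*Proof of Theorem 1.* Choose $j\ge1$ with $18/(2j+9)<\delta$. Let $H$ be the shell network, and let $\mathcal E$ be the event (E1)–(E5). On $\mathcal E$, inequality (3) gives
$$1-\gamma^*(G_H)\le\tfrac13+C\tau^{2j+2}\le\tfrac13+\tfrac\beta2$$
for small $\tau$. Fix $\tau$ small enough for this and for Lemma 5, and set $\varepsilon=\beta/2$. Both depend only on $\delta$. On $\mathcal E$, every weighting with gap at least $(1-\varepsilon)\gamma^*(G_H)$ has SLEM at most $\frac13+\beta$.

Suppose that $\mathcal E$ holds and that the branch weights $w$ are $\varepsilon$-optimal. Take a best extension $W$. Its lower right block is $Z=I-D-L(w)$, and $\|D\|,\|Z\|\le1$. Since $Q$ has zero diagonal, Lemma 5 implies
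$$\|L(w)\|\le3,\qquad\langle L(w),Q\rangle\ge\xi:=c_*\tau^{j+1}\sqrt m .\tag{9}$$
These conditions no longer involve the extension.

Now fix $w$ with $\|L(w)\|\le3$. Condition only on the groups $(a_u)$, assumed to satisfy (E2), so that the colors remain independent and uniform. The $m\times m$ matrix $\Lambda=U^TL(w)U/k$ has norm at most $6/m$, and so $\|\Lambda\|_F^2\le36/m$. Moreover,
$$\langle L(w),Q\rangle=2\sum_{a<b}\Lambda_{ab}\,\Xi(a,b).$$
The terms are independent and centered, and the squares of the lengths of their ranges sum to at most $72/m$. By Hoeffding's inequality, (9) has conditional probability at most $\exp(-\xi^2m/36)$. Therefore every fixed $w$ satisfies
$$\Pr[\mathcal E\text{ holds and }w\text{ is }\varepsilon\text{-optimal}]\le\exp\big(-c_*^2\tau^{2j+2}m^2/36\big).$$

By (4), $m^2\ge k^{2-18/(2j+9)}$. A union bound over $2^{k^{2-\delta}}$ weightings thus gives $o(1)$. Since $\mathcal E$ fails with probability at most $1/20+o(1)$, the theorem follows. ∎

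*Proof of Theorem 2.* Keep the same parameters and take any outcome in $\mathcal E$. For a weighting as in the theorem, Lemma 5 and $|Q_{uv}|\le1$ give $\sum_{u\ne v}|Z_{uv}|\ge k\xi$. On the other hand,
$$\sum_{u\ne v}Z_{uv}=\mathbf 1^TZ\mathbf 1-\operatorname{tr}Z\le2k .$$
So the negative off-diagonal entries have total absolute value at least $k(\xi-2)/2$. Since $\|Z\|_F^2\le k$, Cauchy–Schwarz shows that there are at least $k(\xi-2)^2/4$ of them. Each edge accounts for two entries. The number of negative edges is thus at least a constant times $km\ge k^{2-9/(2j+9)}$, which exceeds $k^{2-\delta}$ for large $k$. ∎

### E. Arbitrary Branch

*Proof of Theorem 3.* We first create slack in (1), and then describe the branch by two rounded Schur complements. For $f\in\mathbb R^N$, let $f_B$ be its restriction to the branch. For a vector on the branch, $V$ is taken about its own mean.

*Slack.* Let $L_0$ have weight $1/n$ on every branch edge and weight zero elsewhere. The nonzero Laplacian eigenvalues of a connected unweighted $n$-node graph lie in $[n^{-2},n]$. Hence
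$$n^{-3}V(f_B)\le f^TL_0f\le\|f\|^2 .$$
Suppose $L^*$ has gap at least $\gamma_0\ge0$, and let $0<\theta<1$. Then $L=(1-\theta)L^*+\theta L_0$ and $\gamma=(1-\theta)\gamma_0$ satisfy
$$\gamma V(f)+\theta n^{-3}V(f_B)\le f^TLf\le(2-\gamma-\theta)\|f\|^2.\tag{10}$$
Given $G$, apply this to an optimal $L^*$, with $\gamma_0=\gamma^*(G)$ and $\theta=\varepsilon$. Let $w$ be the resulting branch weights, and let $L_R$ be the Laplacian of the other edges. An optimal weight matrix has norm one, so $|w_e|\le1$.

*Separation.* Put $\kappa=\varepsilon n^{-3}/3$, and round $\gamma$ up to a multiple $\tilde\gamma$ of $\kappa$. Define two forms on $\mathbb R^n$:
$$q^-(g)=g^TL(w)g-\tilde\gamma V(g),\qquad q^+(g)=(2-\tilde\gamma)\|g\|^2-g^TL(w)g .$$
Let $\hat f$ be $f$ with its values on the branch replaced by their mean, so that $V(f)=V(f_B)+V(\hat f)$. Put
$$r^-(f)=f^TL_Rf-\gamma V(\hat f),\qquad r^+(f)=(2-\gamma)\big(\|f\|^2-\|f_B\|^2\big)-f^TL_Rf .$$
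Since $\tilde\gamma\ge\gamma$, the inequalities $q^\pm(f_B)+r^\pm(f)\ge0$ imply (1), whichever branch weights are used in $q^\pm$. For our $w$, (10) gives the stronger bounds
$$q^-(f_B)+r^-(f)\ge2\kappa V(f_B),\qquad q^+(f_B)+r^+(f)\ge2\kappa\|f_B\|^2.\tag{11}$$

Let $E\subseteq\mathbb R^n$ be spanned by $\mathbf 1$ and the coordinate vectors of the ports, so $\dim E\le k+1$. The forms $r^\pm$ depend on $f_B$ only through its orthogonal projection $z$ onto $E$. Taking $f_B=y\in E^\perp$ and $f=0$ elsewhere in (11) shows that $q^\pm(y)\ge2\kappa\|y\|^2$ on $E^\perp$. The forms $q^\pm$ have norm at most $2n+2$. Hence the Schur complements
$$S^\pm(z)=\min_{y\in E^\perp}q^\pm(z+y)$$
are quadratic forms on $E$ of norm $O(n^2/\kappa)$. The form $S^-$ is unchanged when a constant is added to $z$. Evaluating (11) at the minimizers gives, for every $f$,
$$S^-(z)+r^-(f)\ge2\kappa V(z),\qquad S^+(z)+r^+(f)\ge2\kappa\|z\|^2.\tag{12}$$

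*Codebook.* Fix an orthonormal basis of $E$. The *signature* of $G$ consists of $\tilde\gamma$ and the matrix entries of $S^\pm$, rounded down to multiples of $\kappa/(k+1)$. There are $\exp O(k^2\log(n/\varepsilon))$ possible signatures. For each one that occurs, choose a network $G'$ having it, and put its branch weights $w'$ in the codebook.

Let $G$ have the same signature as $G'$, and mark the forms of $G'$ with primes. Then $\|S'^\pm-S^\pm\|\le\kappa$. For the minus sign, we apply this to $z$ minus its mean. We obtain
$$q'^-(f_B)\ge S'^-(z)\ge S^-(z)-\kappa V(z),$$
$$q'^+(f_B)\ge S'^+(z)\ge S^+(z)-\kappa\|z\|^2 .$$
By (12), $q'^\pm(f_B)+r^\pm(f)\ge0$ for all $f$. So $w'$, together with the weights in $L_R$, has gap at least $\gamma=(1-\varepsilon)\gamma^*(G)$ on $G$. ∎

### F. Nonnegative Weights

*Proof of Proposition 4.* Put $\theta=\varepsilon/2$. Take optimal nonnegative weights on $G$, with Laplacian $L^*$ and gap $\gamma^+$. Replace their branch part by a sparsifier $w'$ from [7]. The Laplacian of the other edges is positive semidefinite, so the new Laplacian lies between $(1-\theta)L^*$ and $L^*$. Its gap is therefore at least $(1-\theta)\gamma^+$, and $0\le w'_e\le1$.

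Mix it with $L_0$ as in (10), so that $\gamma=(1-\theta)^2\gamma^+\ge(1-\varepsilon)\gamma^+$. Round each $w'_e$ down to a multiple of $\theta n^{-4}$. This lowers $f^TLf$ by an amount between $0$ and $\theta n^{-3}V(f_B)$, so (1) still holds. The branch weights are now specified by $O(n/\varepsilon^2)$ edges and their rounded values, each taking $O(\log(n/\varepsilon))$ bits. ∎

## VII. CONCLUSION

For nearly optimal weights, the aim of [1] can be met by every singly attached branch at a logarithmic cost in information. With $k$ attachment nodes the cost is $O(k^2\log(n/\varepsilon))$ bits, and the exponent 2 cannot be lowered for all fixed accuracies, even for a complete branch. In the hard networks the branch has to cancel a large signed pattern that the outside topology forces.

The accuracy $\varepsilon$ in Theorem 1 is very small and tends to zero with $\delta$. We have not shown that a single fixed $\varepsilon$ forces $\Omega(k^2)$ bits. We also have not determined how many bits are needed when a large constant factor of the gap may be lost.

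## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* We use two classical identities [15, Ch. 2]:
$$P^d_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^\ell,\qquad(P^d_\ell)'=\frac{\ell(\ell+d-2)}{d-1}P^{d+2}_{\ell-1}.$$
Here $\zeta$ is one coordinate of a uniform point of $S^{d-2}$, so $\mathbb E\zeta^2=1/(d-1)$. The number raised to the power $\ell$ has modulus at most $\min(1,|t|+|\zeta|)$. This gives the first bound.

The $r$-th derivative vanishes if $\ell<r$. Otherwise apply the second identity $r$ times, noting that each factor is at most $\ell^2$. Then apply the first identity in dimension $d+2r$. In that dimension $Y=1-\zeta^2$ has the law $\mathrm{Beta}(\alpha,\frac12)$, with $\alpha=(d+2r-2)/2\ge2r+1$. For $|t|\le1/2$, the squared modulus is $1-(1-t^2)Y\le e^{-3Y/4}$. Hence
$$\big|(P_\ell^d)^{(r)}(t)\big|\le\ell^{2r}\,\mathbb E\,e^{-3Y(\ell-r)/8}\le e^r\Big(\sup_{x\ge0}x^{2r}e^{-3x/8}\Big)\mathbb E\,Y^{-2r}.$$
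Finally,
$$\mathbb E\,Y^{-2r}=\prod_{i=1}^{2r}\frac{\alpha+\frac12-i}{\alpha-i}\le(3/2)^{2r}.\qquad∎$$

*Proof of Lemma 2.* Let $g_1,\dots,g_p$, with $p\le k$, be independent random vectors of norm at most $\varrho$ in a Hilbert space. Put $\nu=\mathbb E\|\sum g_i\otimes g_i\|$.

The matrix Khintchine inequality [14, Thm. 4.1] states that
$$\mathbb E\Big\|\sum\pm H_i\Big\|\le\sqrt{1+2\lceil\log k\rceil}\ \Big\|\sum H_i^2\Big\|^{1/2}$$
for independent uniform signs and fixed symmetric matrices $H_i$ of order at most $k$. Symmetrize, and apply this in the span of the $g_i$. Since $(g_i\otimes g_i)^2\preceq\varrho^2g_i\otimes g_i$, we get $\nu\le\|\sum\mathbb E\,g_i\otimes g_i\|+C\varrho\sqrt{\nu\log k}$. This yields Rudelson's estimate
$$\nu\le2\Big\|\sum\mathbb E\,g_i\otimes g_i\Big\|+C\varrho^2\log k.\tag{13}$$

Let $T$ be a uniformly random subset of $[k]$, and let $P_T$ be the coordinate projection. Since $X$ has zero diagonal, $X=4\,\mathbb E_T[P_TXP_{T^c}]$. It is therefore enough to bound $Y=P_TXP_{T^c}$ for fixed $T$.

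Condition on $(z_u)_{u\in T}$. The columns of $Y$ are then independent and have norm at most $M/\sqrt k$. The sum of their second-moment matrices is $|T^c|\,\Sigma/k^2$, where $\Sigma$ is the Gram matrix of the functions $g_u=h(z_u,\cdot)\in L^2(\Omega)$, $u\in T$. By (13),
$$\mathbb E\|Y\|^2\le\frac2k\,\mathbb E\|\Sigma\|+\frac{CM^2\log k}k .$$
We have $\|\Sigma\|=\|\sum_{u\in T}g_u\otimes g_u\|$ and $\|g_u\|\le M$. Also $\mathbb E\,g_u\otimes g_u$ is the square of the integral operator of $h$. A second use of (13) gives $\mathbb E\|\Sigma\|\le2k\|h\|_{\rm op}^2+CM^2\log k$. Thus
$$\mathbb E\|Y\|\le2\|h\|_{\rm op}+CM\sqrt{(\log k)/k},$$
and multiplying by 4 proves the lemma. ∎

## REFERENCES

[1] S. Jafarizadeh and A. Jamalipour, "Fastest distributed consensus problem on branches of an arbitrary connected sensor network," arXiv:1004.5094, 2010.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, 2004.

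[3] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, 2004.

[4] S. Jafarizadeh, "Fastest distributed consensus averaging problem on perfect and complete n-ary tree networks," arXiv:1005.2662, 2010.

[5] S. Jafarizadeh, "Fastest distributed consensus averaging problem on chain of rhombus networks," arXiv:1006.3537, 2010.

[6] P. Fraigniaud, D. Ilcinkas, and A. Pelc, "Oracle size: a new measure of difficulty for communication tasks," *Proc. PODC*, 2006.

[7] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[8] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang, "On sketching quadratic forms," arXiv:1511.06099, 2015.

[9] C. Carlson, A. Kolla, N. Srivastava, and L. Trevisan, "Optimal lower bounds for sketching graph cuts," arXiv:1712.10261.

[10] L. Schwartz, "Sur une propriété de synthèse spectrale dans les groupes non compacts," *C. R. Acad. Sci. Paris*, vol. 227, 1948.

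[11] H. Huang, "Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture," *Ann. of Math.*, vol. 190, 2019.

[12] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.

[13] J. A. Tropp, "Norms of random submatrices and sparse approximation," *C. R. Math. Acad. Sci. Paris*, vol. 346, 2008.

[14] J. A. Tropp, "The expected norm of a sum of independent random matrices: an elementary approach," arXiv:1506.04711, 2015.

[15] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[16] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, vol. 1, 1981.
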